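# An analysis of trust-region learning near local minima induced by singularity in multi-layer neural networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Duplicating a hidden node turns a local minimum into a line of stationary points, part of which may consist of true local minima. Negative curvature exists arbitrarily close to those minima. We ask where it leads a trust-region method that solves its subproblem exactly, and we answer for small radius $\Delta$ and typical nearby starts. If the minima form a segment, the iterates swing along it with growing amplitude and fall *below* the plateau after $\Theta(\Delta^{-2})$ steps, although the error never increases. If the minima form two rays, the iterates run to infinity and never leave the plateau. Reversing the negative-curvature component of the step gives escape in $O(\Delta^{-1})$ steps in both cases. The results hold for any depth and input dimension, and the two data sets in an example of Mizutani and Dreyfus realize the two opposite outcomes.

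## 1 Introduction

Take a multilayer perceptron (MLP) with one linear output, trained on finitely many data:

$$f(\theta;\mathbf x)=p_0+\sum_j p_j\,\phi(\mathbf z^T\mathbf v_j),\qquad E(\theta)=\tfrac12\sum_d r_d^2,\qquad r_d=f(\theta;\mathbf x_d)-t_d .\tag{1}$$

Here $\mathbf z$ is the input to the last hidden layer. It depends smoothly on the lower-layer weights, if there are any, and thresholds are optional. The node function $\phi$ is smooth and $\phi'$ has no zero, as with logistic, tanh and exponential nodes.

Fix a local minimum with error $E_*$ and positive definite Hessian $H_0$. Pick a node of the last hidden layer, with weights $(p,\mathbf v)$; necessarily $p\ne0$. Replace it by two copies with outgoing weights $\zeta p$ and $(1-\zeta)p$. This gives a line $\theta(\zeta)$ of stationary points of the wider MLP. Put

$$c=\tfrac12-\zeta,\quad \kappa=\zeta(1-\zeta),\quad B=p\sum_d r_d\,\phi''(\mathbf z_d^T\mathbf v)\,\mathbf z_d\mathbf z_d^T,\quad K=B+p^2\sum_d\phi'(\mathbf z_d^T\mathbf v)^2\,\mathbf z_d\mathbf z_d^T .\tag{2}$$

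The matrix $K$ is the $\mathbf v$-block of $H_0$, and $B$ is the splitting matrix of [2, 3]. We assume that $B$ is definite. Then $\theta(\zeta)$ is a local minimum for $\zeta$ in

$$Z=\{\zeta:\kappa B\succ0\}.$$

This set is the segment $(0,1)$ if $B\succ0$, and the two rays outside $[0,1]$ if $B\prec0$. Outside the closure of $Z$, the point $\theta(\zeta)$ is a strict saddle.

This classification is due to Fukumizu and Amari [2]. Petzka and Sminchisescu [4] extended it to deep networks and stressed that a non-increasing path leads out of the minima. Ding, Li and Sun [5] treat any number of copies. Gradient learning does not find that path, because the minima attract it [6, 7]. Rebjock and Boumal proved that minima of this (Morse–Bott) kind also capture cubic regularization [8] and trust-region methods with truncated conjugate gradients [9].

Mizutani and Dreyfus [1] found indefinite Hessians next to such singular points, and proposed trust-region methods that exploit them. For the *exact* subproblem solver, Rebjock and Boumal observed that small negative eigenvalues force full-length steps, so that capture can fail [8, 9]. We know of no result on where those steps go. They might settle elsewhere on the plateau, wander on it forever, or leave it.

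We determine the outcome, which depends on the sign of $B$. The exact step does not aim at the saddles: it moves *uphill* in $\zeta$. On the rays it therefore runs away from them. On the segment it heads for the center, overshoots, and returns with a larger amplitude each time until it leaves. The overshoot is an instance of bifurcation delay in discrete systems, whose link with special functions appears in Fruchard [10].

## 2 Exact trust-region steps near the singularity

Rescale the Euclidean norm so that $|\theta'(\zeta)|=1$. Fix $0<\eta\le0.1$ and a maximal radius $\Delta$, and start with radius $\delta=\Delta$. Each iteration takes as its trial step a global minimizer of the second-order Taylor model of $E$ over the ball of radius $\delta$. Let "pred" and "ared" be the predicted and actual decreases.

- If $\mathrm{ared}\ge\eta\,\mathrm{pred}$, the step is accepted and $\delta$ becomes $\min(2\delta,\Delta)$.
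- Otherwise the step is rejected and $\delta$ is halved.

Write points as $\theta(\zeta)+y$, with $y$ orthogonal to the line, and fix $\zeta_0\in Z$. A statement holds **for typical starts** if, for almost every $y_0$, there is $\Delta_0>0$ with the following property. Whenever $\Delta<\Delta_0$ and neither $\zeta_0/\Delta$ nor $(1-\zeta_0)/\Delta$ is a dyadic rational, there is $\varepsilon_0>0$ such that the statement holds from every initial point

$$\theta(\zeta)+\varepsilon y,\qquad 0<\varepsilon<\varepsilon_0,\qquad|\zeta-\zeta_0|+|y-y_0|<\varepsilon_0 .$$

Throughout, $\Delta$ is small. Constants $C$, and those in $O(\cdot)$, may depend on the MLP, the data, $\zeta_0$ and $y_0$, but not on $\Delta$ or $\varepsilon$.

### 2.1 A linear recursion for the exact step

Let $y$ change the sum of the two outgoing weights by $\pi$, and the two incoming weight vectors by $a_1$ and $a_2$. Set $u=a_1-a_2$. Let $\xi$ be the displacement of the narrow MLP that changes $p$ by $\pi$, changes $\mathbf v$ by $\zeta a_1+(1-\zeta)a_2$, and agrees with $y$ elsewhere. The map $y\mapsto(\xi,u)$ is a linear bijection.

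The wide and narrow outputs differ by $c\pi\phi'\,\mathbf z^Tu+\frac12p\kappa\phi''\,(\mathbf z^Tu)^2+O(|y|^3)$. Since $\sum_dr_d\phi'\mathbf z_d=0$ by stationarity,

$$E=E_*+\tfrac12y^TA(\zeta)y+O(|y|^3),\qquad y^TAy=\xi^TH_0\xi+\kappa\,u^TBu .\tag{3}$$

For $\zeta\in Z$, with $A'$ and $A''$ the derivatives in $\zeta$, define

$$\dot y=-A^{-1}A'y,\qquad q=\tfrac12y^TA'y,\qquad\lambda=\dot y^TA\dot y-\tfrac12y^TA''y .$$

To leading order, $q$ is $\partial E/\partial\zeta$, and $-\lambda$ is the curvature of $E$ in the direction $(1,\dot y)$.

**Lemma 1**: *Fix $\delta$ and a closed interval or closed half-line $J\subset Z$. Let $P$ denote bounds of the form $C_{\delta,J}(1+|\zeta|)^C$. If $\zeta\in J$ and $|y|\le1/P$, every exact step $(\zeta,y)\to(\zeta+s,y_+)$ satisfies*

$$|y_+-s\dot y|\le P|y|^{3/2},\qquad sq+\tfrac12\lambda s^2\ge\max_{|\bar s|\le\delta}\left(\bar sq+\tfrac12\lambda\bar s^2\right)-P|y|^3 .$$

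*Up to errors $P|y|^{5/2}$, we have $2\,\mathrm{pred}=y^TAy+2sq+\lambda s^2$ and $2\,\mathrm{ared}=y^TAy-s^2\dot y^TA(\zeta+s)\dot y$.*

**Proof:** The error $E$ is a quadratic polynomial in $\zeta$. Hence the remainder in Eq.(3) and its derivatives have constants at most $P$. Also $\|A^{\pm1}\|\le P$. The value of the Taylor model is therefore

$$E_*+\tfrac12(y_+-s\dot y)^TA(y_+-s\dot y)-sq-\tfrac12\lambda s^2+O\big(P|y|(|y|^2+|y_+|^2)\big).$$

Comparison with $(s,y_+)=(0,0)$ gives $|y_+|\le P|y|$. For each $|\bar s|\le\delta$, the point $\big((1-P|y|^2)\bar s,\ \bar s\dot y\big)$ is feasible. Comparison with these points gives both inequalities, and substitution gives pred and ared. □

Let $G$ be the $\mathbf v$-block of $H_0\xi$, and put $w=B^{-1}G+cu$. Write $[u]$ for $u$ placed in the $\mathbf v$-slot, so that $\partial_\zeta\xi=[u]$. Polarizing and differentiating Eq.(3) gives

$$\bar y^TA'y=\bar\xi^TH_0[u]+\bar u^T(G+2cBu).$$

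Thus $\dot y$ has coordinates $\dot\xi=-[u]$ and $\dot u=-(w+cu)/\kappa$. Since $\frac12y^TA''y=u^T(K-B)u$,

$$q=u^TBw,\qquad\lambda=u^TBu+\kappa\,\dot u^TB\dot u .\tag{4}$$

At $\zeta+s$, the displacement $s\dot y$ has $\xi_+=s[u_+-u]$. With $R=B^{-1}K$, we obtain

$$u_+=-\frac s\kappa(w+cu),\qquad w_+=sR(u_+-u)+(c-s)u_+ .\tag{5}$$

Choose a basis in which $B=\pm I$ and $K$ is diagonal. Then Eq.(5) splits into *modes* $(u_i,w_i)$, one for each distinct eigenvalue $R_i$ of $R$, ordered by $|R_1|>|R_2|>\cdots$. We call mode 1 the top mode. The $\mathbf z_d$ span because $B$ is nonsingular, so $K-B\succ0$. Hence all $R_i>1$ if $B\succ0$, and all $R_i<0$ if $B\prec0$. On $Z$ put

$$\Omega_i=\sqrt{c^2+R_i\kappa}\ \ge\tfrac12,\qquad u_i=\alpha_i+\beta_i,\qquad w_i=\Omega_i(\alpha_i-\beta_i).$$

Substitution gives, uniformly on $Z$ and with $\pm$ the sign of $B$,

$$q=\pm\sum_i\Omega_i\big(|\alpha_i|^2-|\beta_i|^2\big),\qquad\binom{\alpha_i}{\beta_i}_{+}=-\frac s\kappa\,(I+O(s))\binom{(c+\Omega_i)\,\alpha_i}{(c-\Omega_i)\,\beta_i}.\tag{6}$$

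Exchanging the two nodes maps $(\zeta,\alpha,\beta)$ to $(1-\zeta,-\beta,-\alpha)$. We use this symmetry freely.

A **limit orbit** is a sequence of states $(\zeta,y,\delta)$ generated from $(\zeta_0,y_0,\Delta)$ by Lemma 1 with the error terms deleted. Ties, in the choice of $s$ or in the acceptance test, may be broken arbitrarily. The orbit *exits* when $\zeta$ leaves $Z$. In every limit orbit below, all trial steps have $|s|=\delta$. The condition on $\Delta$ then prevents $\zeta\in\{0,1\}$, and $(u,w)$ stays nonzero because Eq.(5) is invertible.

Consider any sequence of starts with $\varepsilon\to0$ and $(\zeta,y)\to(\zeta_0,y_0)$. By Lemma 1 and a diagonal argument, along a subsequence the decisions stabilize and the iterates, with displacements divided by $\varepsilon$, converge to a limit orbit. It therefore suffices to prove our finite-time statements for all limit orbits.

An exit implies escape from the plateau. Indeed, near the exit point the Hessian has an eigenvalue below some $-\nu<0$, so $\mathrm{pred}\ge\nu\delta^2/2$, while $|\mathrm{ared}-\mathrm{pred}|\le C\delta^3$. After a number of halvings bounded independently of $\varepsilon$, a step is accepted. It lowers $E$ by an amount bounded below independently of $\varepsilon$, whereas the initial excess $E-E_*$ tends to zero.

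**Lemma 2**: *In a limit orbit, let $t=|s|/|\kappa|$. The trial step is accepted if (i) $t\le0.68$, or (ii) it points toward the nearer of $0$ and $1$, or (iii) $q=0$ and $t\le4$. Where $|\kappa|\ge\sqrt\Delta$, we have $\mathrm{ared}/\mathrm{pred}=1+O(\sqrt\Delta)$ uniformly.*

**Proof:** Put $g=w-cu$, $b=w+cu$, and

$$e=G^TK^{-1}G+|\kappa||u|^2,\qquad e_+=s^2(u_+-u)^TK(u_+-u)+\kappa(\zeta+s)\,u_+^TBu_+ .$$

Then $e\le y^TAy$, $|g|^2\le Ce$, and $2\,\mathrm{ared}=y^TAy-e_+$. If $|\kappa|\ge\sqrt\Delta$, then $|u|^2+|b|^2\le Ce/\sqrt\Delta$. This gives $|sq|+s^2|\lambda|+|e_+|\le C\sqrt\Delta\,e$ and proves the last claim.

Otherwise $|c|=\frac12+o(1)$ as $\Delta\to0$, and $X\equiv|\kappa||b|^2\le(1+o(1))e$. We have

$$4|cq|=\big||b|^2-|g|^2\big|,\qquad|u|^2\le C(|b|^2+e),\qquad\kappa(\zeta+s)/\kappa=1+(\sigma+o(1))t,$$

where $\sigma=-1$ for a step toward the nearer end and $\sigma=1$ otherwise. Bounding $sq$ by $|sq|$, we get

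$$2(\mathrm{ared}-\eta\,\mathrm{pred})\ge(0.9-o(1))\,e-X\big[(0.1+o(1))t+1.1t^2+(\sigma+o(1))t^3\big].$$

The bracket is below $0.892$ in case (i) and below $0.3$ in case (ii). In case (iii), $|b|=|g|$, so $X=o(1)e$. □

### 2.2 Case 1: $B\succ0$; hence, a segment of minima

Here $\lambda>0$ by Eq.(4), so a limit orbit takes $s=\pm\delta$ with $sq\ge0$. By Eq.(6), it moves right while $\alpha$ outweighs $\beta$. The ratio $|\alpha|/|\beta|$ grows left of the center and decays right of it, so its logarithm acts like the momentum of a pendulum.

The $O(s)$ term in Eq.(6) is too large to neglect over a whole swing. We remove it by solving Eq.(5) exactly, using Laplace's integral method for recurrences with linear coefficients.

Consider one mode and drop its index. Set $N=1/\Delta$, $x=N\zeta$, $\gamma=R-1$, and

$$Q_\pm(\tau)=\tau^2\mp2\tau+R,\qquad\psi_\pm(\tau)=\int_{\sqrt R}^\tau\frac{\gamma}{Q_\pm},\qquad I_\pm(x)=\int_0^\infty\tau^{x-1}Q_\pm^{-(N+1)/2}e^{\pm\psi_\pm}\,d\tau .$$

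The integrals converge for $0<x<N+1$. Define

$$\nu_\pm=\frac{I_\pm(x+1)}{I_\pm(x)},\quad\mu_\pm=(1-\zeta)\nu_\pm,\quad m_\pm=-c\pm\mu_\pm,\quad F=\log\frac{I_+}{I_-},\quad h(c)=\log\frac{\Omega+c}{\Omega-c}.$$

The function $h$ is odd and increasing. For $c\ge0$ we have $h(c)\ge c/C$, and $e^{-h(c)}=R\kappa/(\Omega+c)^2$ is comparable to $\zeta$.

**Lemma 3**:

*(a) For $0<x<N-1$, the step $s=\Delta$ takes a state with $w=m_\pm(x)u$ to one with $w=m_\pm(x+1)u$, and multiplies $u$ by $\mp(\Delta/\kappa)\mu_\pm(x)$.*

*(b) On $[\frac12,N)$, $\mu_\pm=\Omega\pm c+O(\Delta)$. On $[\frac12,N-1)$, $\mu_\pm=(\Omega\pm c)(1+O(\Delta))$, and hence $F(x+1)-F(x)=h(c)+O(\Delta)$.*

*(c) On $[\frac12,\frac{N+1}2]$, $F'(x)\ge h(c)-C\Delta$.*

*(d) On $[\frac{N+1}2,N+1)$, $F(x)\ge F(N+1-x)$.*

**Proof:** (a) The derivative of $\tau^xQ_\pm^{(1-N)/2}e^{\pm\psi_\pm}$ has integral zero. That is,

$$(N-x-1)I_\pm(x+2)=\pm(N-2x+\gamma-1)I_\pm(x+1)+Rx\,I_\pm(x),$$

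or equivalently

$$\mu_\pm(x+1)=\pm\big(2c+(\gamma-1)\Delta\big)+R\zeta/\nu_\pm(x).\tag{7}$$

Eq.(5) sends a slope $m$ to $c+\gamma\Delta+R\kappa/(m+c)$. For $m=m_\pm(x)$, this equals $m_\pm(x+1)$ by Eq.(7).

(b) By Hölder's inequality, $\log I_\pm$ is convex, so $\nu_\pm$ increases. For $0<x<N-1$, let $\hat\nu_\pm(x)$ be the positive root of

$$(1-\zeta-\Delta)\nu-R\zeta/\nu=\pm\big(2c+(\gamma-1)\Delta\big).$$

The left side increases with $\nu$, so Eq.(7) gives $\nu_\pm(x)\le\hat\nu_\pm(x)\le\nu_\pm(x+1)$. The quadratic formula gives

$$(1-\zeta-\Delta)\hat\nu_\pm=\Omega\pm c+O(\Delta),\qquad R\zeta/\hat\nu_\pm=\Omega\mp c+O(\Delta).$$

The first formula proves the additive estimate for $1<x\le3N/4$. The second gives $R\zeta/\nu_\pm=\Omega\mp c+O(\Delta)$ on $[N/4,N-1)$, and Eq.(7) then extends the estimate up to $N$.

For $\frac12\le x\le1$, we have $\nu_-\le\hat\nu_-=O(\Delta)$. Moreover, $Q_+$ has a unique, nondegenerate minimum at $\tau=1$. Laplace's asymptotic formula thus gives

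$$I_+(x)=I_+(1)(1+O(\Delta))\quad\text{uniformly on }[\tfrac14,3],\tag{8}$$

so $\nu_+=1+O(\Delta)$ on $[\frac12,1]$. This completes the additive estimate.

With the factor $-\Delta/\kappa$ removed, the map in Eq.(5) has determinant $-R\kappa$. By (a),

$$\mu_+\mu_-=R\kappa\,\frac{(m_+-m_-)(x)}{(m_+-m_-)(x+1)}=(\Omega+c)(\Omega-c)(1+O(\Delta)).$$

The larger of $\Omega\pm c$ is at least $\frac12$, so its additive estimate is also a relative one. The product then gives the relative estimate for the smaller.

(c) By convexity, $(\log I_-)'(x)\le\log\nu_-(x)$. For $x\ge\frac32$, convexity and (b) give $(\log I_+)'(x)\ge\log\nu_+(x-1)\ge\log\nu_+(x)-C\Delta$. For $x<\frac32$, the same final bound follows from convexity and Eq.(8). Now apply (b).

(d) Substitute $\tau=\sqrt R\,e^{\ell}$. Then $\psi_\pm$ is an odd increasing function of $\ell$. With $k=x-\frac{N+1}2$,

$$I_\pm(x)=2R^{k/2}\int_0^\infty\cosh(k\ell\pm\psi_\pm)\,\big(2\sqrt R\cosh\ell\mp2\big)^{-(N+1)/2}d\ell .$$

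Replacing $k\ge0$ by $-k$ decreases the integral with the upper sign and increases the one with the lower sign. □

Part (d) is the source of the growth. The segment is symmetric about $N/2$, but the comparison is made about $(N+1)/2$.

A *run* is a succession of accepted steps $s=\Delta$ from some $x_0\ge\frac12$. During a run, write

$$u_i=\tilde\alpha_i+\tilde\beta_i,\qquad w_i=m_{+,i}\tilde\alpha_i+m_{-,i}\tilde\beta_i .$$

These coordinates differ from $(\alpha_i,\beta_i)$ by a matrix $I+O(\Delta)$, and they evolve without mixing. Let $\rho=|\tilde\beta_1|/|\tilde\alpha_1|$, and let $\omega$ be the norm of all lower modes divided by $|\tilde\alpha_1|$. From now on, $F$ and $h$ refer to the top mode, and $\Phi(x)=F(x)-F(x_0)$. Lemma 3 gives

$$\rho(x)=\rho(x_0)e^{-\Phi},\qquad\omega(x)\le\omega(x_0)\,\Lambda\max(1,e^{-\Phi}),\qquad\frac q{\Omega_1|\tilde\alpha_1|^2}=1-\rho^2+O\big(\Delta(1+\rho^2)+\omega^2\big).\tag{9}$$

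Here $\Lambda=\exp\sum(C\Delta-\kappa/C)$, summed over the steps taken, because $\Omega_1-\Omega_i\ge\kappa/C$ for $i>1$. We always have $\Lambda\le C$. After $n$ steps, one of which started at some $\zeta\in[\frac14,\frac34]$, concavity of $\kappa$ gives $\Lambda\le e^{-n/C}$.

Suppose $a\equiv c(x_0)\ge\Delta^{2/3}$, and put $\tilde x=\min(x,N+1-x)$. Parts (d) and (c) give

$$\Phi(x)\ge F(\tilde x)-F(x_0)\ge a(\tilde x-x_0)/C\qquad\text{whenever }\tilde x\ge x_0 .\tag{10}$$

A **clean turn** of amplitude $a$ is a state with $c=a\ge\Delta^{2/3}$ such that:

- it was reached by a step $-\Delta$, and its first trial step is $+\Delta$;
- at this state and the preceding one, the lower modes have norm at most $\Delta$ times that of the top mode, in the coordinates $(\alpha,\beta)$.

Mirror images of such states are also clean turns. We call a clean turn *regular* if it is at least $\Delta/2$ from the nearer end and its first trial step is accepted.

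**Lemma 4**: *After a regular turn of amplitude $a$, the orbit moves monotonically to the other side of $\frac12$. There it either makes a clean turn with amplitude in $(a+\Delta/2,\ a+C\Delta)$, or exits. It can exit only if $a\ge\frac12-C\Delta$.*

**Proof:** Let the turn be at $x_0<N/2$. We have $q\ge0$ there and $q\le0$ at the preceding state. By Eq.(6),

$$e^{-h(a)}-C\Delta\le\rho(x_0)\le1+C\Delta,\qquad\omega(x_0)\le C\Delta .$$

Later rightward steps start at $x\ge\frac32$, so Lemma 2 accepts them. For $x_0+1\le x\le N+\frac12-x_0$, Eq.(10) gives $\Phi\ge a/C\gg\Delta$, and hence $q>0$ by Eq.(9). The run passes all these points, so the next amplitude exceeds $a+\Delta/2$.

We now show that the run ends within $C$ further steps. Let $C_1$ be a large constant. If $x_0<C_1$, the end of the segment is that close. If $x_0\ge C_1$, then

$$e^{-h(a)}(1-e^{-h(a)})\ge a\,x_0\Delta/C$$

exceeds the error $C\Delta$ above, so $\rho(x_0)\ge e^{-2h(a)}$. At the first point of the run beyond $N+1-x_0$, the values of $h$ over the steps taken have a nonpositive sum, since $h$ is odd and increasing. Thus $\Phi\le Ca\le Ch(a)$ there, by Lemma 3(b). Each later step lowers $\Phi$ by at least $h(a)/2$. After boundedly many such steps, $\rho\ge e^{h(a)}$.

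Consider the bounded stretch that begins at the last point with $x\le N+\frac12-x_0$. It begins with $\Phi\ge0$, and each step that stays in the segment lowers $\Phi$ by at most $\log N+C$. Meanwhile $\Lambda\le\exp(-\Delta^{-1/3}/C)$. Hence $\omega\le\Delta^2$ on this stretch. By Eq.(9), $\rho\ge e^{h(a)}$ then forces $q<0$, and any turn on the stretch is clean. □

**Theorem 1**: *Let $B\succ0$ and $\zeta_0\in(0,1)$. For typical starts, the exact trust-region method reaches $E<E_*$ in finitely many iterations. The number of accepted steps of radius $\Delta$ until then lies between $\Delta^{-2}/C$ and $2\Delta^{-2}$. After at most $C$ initial steps, and until it leaves $(0,1)$, $\zeta$ swings back and forth across $\frac12$. Each turning point is farther from $\frac12$ than the previous one, by an amount between $\Delta/2$ and $C\Delta$.*

**Proof:** We follow an arbitrary limit orbit through three stages.

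*The first turn.* For almost every $y_0$, the numbers $|\alpha_1|$ and $|\beta_1|$ are nonzero and distinct. Fix $n$. For small $\Delta$ the first $n$ steps are accepted. By Eq.(6), the resulting coordinates are, up to a common factor and an error $O(\Delta)$,

$$(c+\Omega_i)^n\alpha_i,\qquad(c-\Omega_i)^n\beta_i,\tag{11}$$

where everything is evaluated at the initial state.

If $\zeta_0\ne\frac12$, assume $\zeta_0<\frac12$ by symmetry. Choose $n$ so that $1/C\le\rho\le\frac12$ and $\omega$ is below a small constant. By Eqs.(9) and (10), a run follows and continues past $N+1-x_0$. Since $\rho(x_0)$ and $h(a)$ are bounded below, the last two paragraphs of the proof of Lemma 4 apply. They give a clean turn of amplitude $\frac12-\zeta_0+O(\Delta)$.

If $\zeta_0=\frac12$, assume $\rho_*\equiv|\beta_1|/|\alpha_1|<1$ by symmetry. Choose $n$ so that $\omega^2$ is small compared with $1-\rho_*^2$. After $j=O(\Delta^{-1/2})$ further rightward steps, Lemma 3(b) and Eq.(9) give

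$$\rho=\rho_*\exp\left(\tfrac12h'(0)j^2\Delta\right)+o(1),\qquad\omega\le C\omega(x_0)e^{-j/C}.$$

So the first turn occurs at $j$ of order $\Delta^{-1/2}$. Its amplitude is of order $\sqrt\Delta$, and it is clean.

*The regular swings.* Lemma 4 now applies repeatedly, until the orbit exits or makes a clean turn that is not regular.

*The last swing.* Let that turn be at $x_0<N/2$. By Lemma 2, a rightward step of length $\delta$ can be rejected only at $x<1.48\,\delta/\Delta$. Hence $x_0<1.48$.

If $q=0$ at the turn, a trial step following a rejection might point left. The rejected step then had $t>4$, so the new one has length above $2\kappa>\zeta$. It is accepted by Lemma 2(ii), and the orbit exits. We may therefore assume that the trial steps at the turn point right.

While $x\le3$, we have $\Omega_1-c=O(\Delta)$. By Eq.(6), each accepted step $s>0$ leaves $|\beta_1|\le C\Delta|\alpha_1|$. It multiplies the size of the lower modes relative to $|\alpha_1|$ by at most $1+Cs$. Thus $q$ stays positive. The radius is bounded below by Lemma 2(i), so the orbit passes $x=3$ in finitely many iterations.

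If no rejection occurs on the way, then $x_0<\frac12$, and we set $x_1=x_0+1$. Otherwise, let the last rejection occur at $x_r$ with radius $2^{1-j}\Delta$, where $j\ge1$. It is followed by accepted steps $2^{-j}\Delta,\dots,\Delta/2$, which end at

$$x_1=x_r+1-2^{-j}<1+1.96\cdot2^{-j}\le1.98 .$$

In both cases a run starts at $x_1\in[\frac12,1.98]$, with $\rho\le C\Delta$ and $\omega\le C\Delta$.

We claim that $\Phi\ge-0.98\log N-C$ along this run for all $x<N$. If $\tilde x\ge x_1$, this follows from Eq.(10). Otherwise $1<\tilde x<x_1$. Lemma 3 gives $F(2)-F(1)=\log N+O(1)$ and $F'\ge\log N-C$ on $[1,2]$. Therefore

$$F(x)\ge F(\tilde x)\ge F(1)\ge F(x_1)-0.98\log N-C,$$

as claimed. By Eq.(9), $\rho$ and $\omega$ remain $O(\Delta^{0.02})$. So $q>0$ throughout, and the orbit exits past $\zeta=1$.

Finally we count the steps. There are at most $N+1$ turns after the initial steps, and each run has at most $N+1$ steps. This gives the upper bound. The amplitude must grow from $|\zeta_0-\frac12|+o(1)$ to $\frac12-O(\Delta)$ in increments of at most $C\Delta$. Hence there are at least $N/C$ runs of at least $N/C$ steps each. □

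### 2.3 Case 2: $B\prec0$; hence, two rays of minima

By symmetry it suffices to treat the ray $\zeta<0$, whose only exit is at $\zeta=0$.

**Theorem 2**: *Let $B\prec0$ and $\zeta_0<0$. For typical starts, every step of the exact trust-region method is accepted, and the Hessian is indefinite at all but at most $C$ iterates. Nevertheless, the iterates satisfy*

$$E_k>E_*\ \text{ for all }k,\qquad E_k\to E_*,\qquad\zeta_k=\zeta_0-k\Delta+O(1).$$

*In particular, the two outgoing weights diverge.*

**Proof:** Let $J=(-\infty,\zeta_0/2]$. Put $Y=|\alpha_1|$, and let $W$ be the norm of all the other coordinates in Eq.(6). On $J$, each $\Omega_i$ is comparable to $c$ and $|\kappa|$ is comparable to $c^2$. Hence $|\lambda|\le C(Y^2+W^2)$.

Every multiplier $|c\pm\Omega_i|$ other than $c+\Omega_1$ is at most $\vartheta(c+\Omega_1)$ on $J$, for a fixed $\vartheta<1$. This holds by continuity and because $\Omega_i/c\to\sqrt{1+|R_i|}$ as $\zeta\to-\infty$.

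For almost every $y_0$, we have $\alpha_1\ne0$, and the value of $q$ at the coordinates (11) is nonzero for every $n\ge0$. For fixed $n$ and small $\Delta$, the first $n$ steps of a limit orbit then have $|s|=\Delta$ and are accepted. Choose $n$ large. For small $\varepsilon$, the true iterate after $n$ steps satisfies

$$W\le Y/10,\qquad|y|\le P_1Y,\tag{12}$$

where $P_1$ is a fixed bound of the type in Lemma 1.

We show that (12) persists while $PY^{1/2}$ is small. Under (12), Eq.(6) gives $q\le-0.49Y^2$. Since $|\kappa|<c^2$, Eq.(4) gives

$$\lambda\ge4(Y-W)^2-(Y+\sqrt2W)^2\ge Y^2 .$$

So the Hessian is indefinite. The derivative of $sq+\frac12\lambda s^2$ is at most $-Y^2/4$ on $[-\Delta,\Delta]$, and Lemma 1 yields $s=-\Delta+O(PY)$. The step is accepted by Lemma 1 and the last claim of Lemma 2. Eq.(6) and Lemma 1 now give

$$\frac{W_+}{Y_+}\le\frac\vartheta{10}+C\Delta+PY^{1/2}\le\frac1{10},\qquad\frac{\Delta Y}{Cc}\le Y_+\le\frac Y2 .$$

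The vector $\dot y$ depends only on $(u,w)$. Thus $|\dot y|\le P_0Y$, with $P_0$ independent of $P_1$, and $|y_+|\le CcP_0Y_+$. Taking $P_1\ge CcP_0$ preserves (12).

After $j$ more steps, $PY^{1/2}\le C_\Delta(1+j)^C2^{-j/2}\varepsilon^{1/2}$. For small $\varepsilon$ this is small for all $j$, so the induction never stops. The errors in $s$ have a small sum, which gives the formula for $\zeta_k$. Finally, $y_k\ne0$ decays geometrically, so Eq.(3) gives $E_k>E_*$ and $E_k\to E_*$. □

**Remarks:** This divergence differs from the channels to infinity of Martinelli et al. [7]. In those channels, gradient flow approaches a new input-output function. Here the outputs converge to those of the narrow MLP, and the same error is already attained at finite weights.

### 2.4 Reversing the direction of negative curvature

In both cases the direction of negative curvature is nearly tangent to the line, but the model first orients it away from the nearest exit. This suggests a *reflected method*. Whenever the least Hessian eigenvalue is negative, reflect the exact step in the hyperplane orthogonal to a corresponding eigenvector. Then test the actual decrease against the same pred as before. This rule does not need to know which nodes overlap. Shea and Schmidt [11] also reverse second-order steps, for the different purpose of turning ascent directions into descent directions.

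**Theorem 3**: *Let $B$ be definite of either sign, and let $\zeta_0\in Z$ with $\zeta_0\ne\frac12$. For typical starts, the reflected method reaches $E<E_*$ after $\operatorname{dist}(\zeta_0,\{0,1\})/\Delta+O(1)$ accepted steps.*

**Proof:** Near a point of $Z$, the least eigenvalue is simple and its eigenvector is proportional to $(1,\dot y+O(|y|^2))$. Reflection therefore replaces $(s,s\dot y)$ by $(-s,-s\dot y)$ in a limit orbit. Lemma 2 still holds, because its proof bounds $sq$ by $|sq|$. An exit still implies escape, because reflection changes only the linear term of the model, which tends to zero with $\varepsilon$.

Assume $\zeta_0<\frac12$ by symmetry. For almost every $y_0$, all $\alpha_i$ are nonzero, and so are all the values of $q$ at (11). After boundedly many steps of length $\Delta$, we have $|\beta_i|\le|\alpha_i|/10$ for every $i$. Between this position and $0$, the ratios $(\Omega_i-c)/(\Omega_i+c)$ are bounded away from 1. By Eq.(6), the inequalities persist.

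They imply that $q$ has the sign of $B$. They also imply $\lambda>0$: on the segment this is automatic, and on the ray each mode contributes at least $(1.8^2-1.1^2)|\alpha_i|^2$. So the exact step has length $\Delta$ and points away from $0$. The reflected step points toward $0$ and is accepted by Lemma 2. The orbit exits after $|\zeta_0|/\Delta+O(1)$ steps. □

## 3 Examples from the literature

### 3.1 The two-exponential model

Example 1 of [1] fits $p_1e^{v_1x}+p_2e^{v_2x}$ at the inputs $-2,-1,0,1,2$. For both of its data sets, the one-node model has a local minimum at $(p,v)=(2,0)$, with $E_*=2$. Direct calculation and Theorems 1 and 2 give:

| Targets | $H_0$ | $B$ | $R$ | Exact trust-region method, for typical starts |
|---|---|---|---|---|
| $1,3,2,3,1$ | $\mathrm{diag}(5,52)$ | $12$ | $13/3$ | reaches $E<2$ after $\Theta(\Delta^{-2})$ steps |
| $3,1,2,1,3$ | $\mathrm{diag}(5,28)$ | $-12$ | $-7/3$ | keeps $E>2$ forever, and $p_1,p_2$ diverge |

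Theorem 5 of [1] treats the two data sets alike, since in each a suitable $\zeta$ exposes a saddle. The exact method finds such a $\zeta$ only for the first. The reflected method finds one for both.

### 3.2 The $N$-shape problem and Blum's line

For the logistic $N$-shape problem (Example 2 of [1]), the computations reported there give $H_0\succ0$ and an indefinite Hessian at $\zeta=-1.5$. Since $B$ is a scalar, Eq.(3) then forces $B>0$, and Theorem 1 applies. On Blum's line for XOR, the corresponding curvature quantity vanishes [1, Sec.3.2], so that line is outside our analysis.

## 4 Summary

Negative curvature next to a singular line can carry a monotone method out of true local minima that capture gradient learning, cubic regularization and truncated conjugate gradients. It does so on a segment of minima, through growing swings. On a ray of minima it carries the method to infinity instead. Reversing one component of the step gives a direct exit in both cases.

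The theorems are asymptotic: the radius is small, and the initial distance is small depending on the radius. They assume exact arithmetic and no stopping tolerance. The iterates come extremely close to the line before they leave it, so a floating-point implementation may stop earlier. The last swing in Theorem 1 uses the stated radius rule, and we make no claim for rules that restore the radius more slowly. We also do not address the global convergence of the reflected method, a singular $B$, or more than two copies of a node.
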